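# A Characterization of Convergent Derivative-Free Directions for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many derivative-free methods for the nonlinear complementarity problem (NCP) move each variable $x_i$ at the rate $-g(x_i,F_i(x))$, where $g$ is a fixed function of two variables. Under mild sign and regularity conditions on $g$, we determine when all bounded trajectories of the corresponding differential equation on the nonnegative orthant converge for every strongly monotone NCP. This happens if and only if the two partial derivatives of $\int_0^b g(a,s)\,ds$ never have opposite signs. If this condition fails, a periodic orbit occurs already for a linear complementarity problem with a positive definite matrix. We apply the result to the direction of Yamada, Yamashita and Fukushima, which contains a weight $\beta$ that their algorithm reduces during the linesearch. With a fixed weight, the differential equation solves all strongly monotone problems exactly when $\beta\le\beta^*=2.78\ldots$. For $0<\beta<\beta^*$, we also obtain a descent algorithm with a fixed direction and a new explicit merit function. It converges linearly for strongly monotone problems. When the penalty parameter is positive, it also drives the merit function to zero for strictly feasible monotone problems.

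**Keywords.** Derivative-free method, nonlinear complementarity problem, merit function, periodic orbit, linear convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

When $F(x)=Mx+q$, it is called the linear complementarity problem (LCP).

Derivative-free descent methods decrease a merit function of (1) along a direction computed from $x$ and $F(x)$ alone. Fukushima [4] introduced such a method for strongly monotone problems, using the regularized gap function. Methods based on the implicit Lagrangian appear in [10, 13]. Geiger and Kanzow [5] and Jiang [8] treated monotone problems with the Fischer-Burmeister function.

Yamada, Yamashita and Fukushima [12] considered the merit function $\Psi_\alpha(x)=\sum_i\phi_\alpha(x_i,F_i(x))$, where $\alpha\ge0$ and

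$$\phi_\alpha(a,b)=\frac{\alpha}{2}(ab)_+^2+\frac12\left(\sqrt{a^2+b^2}-a-b\right)^2 .$$

Their search direction has the components $-g_{\alpha,\beta}(x_i,F_i(x))$, where

$$g_{\alpha,\beta}=\partial_b\phi_\alpha+\beta\,\partial_a\phi_\alpha . \tag{2}$$

The second term is what yields linear convergence in their analysis. However, no fixed $\beta>0$ makes this a descent direction of $\Psi_\alpha$ for all strongly monotone problems. Indeed, at a point where the vectors $\partial_a\phi_\alpha(x,F(x))$ and $\partial_b\phi_\alpha(x,F(x))$ are linearly independent, adding a skew-symmetric matrix to $\nabla F(x)$ can give the directional derivative any value. The algorithm of [12] therefore reduces the weight together with the stepsize. Later methods such as [2] keep this device.

In this paper, we ask whether a fixed weight is a defect of the direction, or only of the function used to measure progress. More generally, we ask which functions $g$ make the differential equation

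$$\dot x_i=-g(x_i,F_i(x)),\quad i=1,\dots,n,\qquad x(0)\ge0, \tag{3}$$

solve all strongly monotone problems. For the class of functions $g$ in Definition 2.2, the answer depends on

$$\theta(a,b)=\int_0^b g(a,s)\,ds. \tag{4}$$

We prove that all bounded trajectories converge, for all strongly monotone problems in all dimensions, if and only if $\partial_a\theta\,\partial_b\theta\ge0$. This is the inequality that [5, 8, 12] verify for particular NCP-functions as a sufficient condition for descent. Thus, within this class, every direction that always works is the derivative-free direction of a merit function of that kind. Every other direction has a periodic orbit on some positive definite LCP.

For (2), the condition becomes $\beta\le\beta^*$, where $\beta^*=2.78\ldots$ does not depend on $\alpha$. In particular, none of the weights $\beta\in(0,1)$ used in [12] needs to be reduced, provided that $\Psi_\alpha$ is replaced by the merit function built from (4).

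The idea behind sufficiency is known in evolutionary game theory. Hofbauer and Sandholm [7] obtained Lyapunov functions for monotone games by integrating the revision rule, and the underlying inequality is now called $\delta$-passivity [3, 11]. Our main contribution is necessity. The closest converse results known to us are those of Mabrok and Shamma [9] and of Abdelraouf, Gupta and Shamma [1]. They rest on the instability of a linear or linearized system. Such an argument cannot detect $\beta^*$: for $\alpha=0$ and every $\beta>0$, the linearization of (3) at a nondegenerate solution of a positive definite LCP is stable. We construct the periodic orbit by a fixed point argument instead. It uses cyclically shifted copies of a signal, a device also used by Goujaud, Taylor and Dieuleveut [6] to study cycles of the heavy-ball method.

Section 2 collects definitions and known facts. Section 3 studies the function (4) and computes $\beta^*$. Section 4 constructs periodic orbits and states the characterization. Section 5 presents the descent method, and Section 6 closes with some remarks.

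We write $z_+=\max\{z,0\}$, $H=\{(a,b)\in R^2\mid a\ge0\}$ and $r=\sqrt{a^2+b^2}$. Functions of two variables act on pairs of vectors componentwise. The matrix $\nabla F$ is the transposed Jacobian. A matrix $M$, not necessarily symmetric, is called positive definite if $y^TMy>0$ for all $y\ne0$.

## 2. Preliminaries

**Definition 2.1** *The mapping $F$ is monotone if, with $\mu=0$,*
$$(x-x')^T(F(x)-F(x'))\ge\mu\|x-x'\|^2\quad\text{for all }x,x'\in R^n.$$
*It is strongly monotone if this holds with some $\mu>0$. The NCP is strictly feasible if $F(\hat x)>0$ for some $\hat x>0$.* □

A strongly monotone NCP has exactly one solution. We shall refer to the following two conditions.

**(A)** $\alpha>0$, $F$ is monotone and the NCP is strictly feasible.

**(B)** $\alpha\ge0$ and $F$ is strongly monotone.

**Lemma 2.1** ([12, Lemma 2.2 (vi) and Theorem 3.4])

(i) *$|r-a-b|\ge(2-\sqrt2)\,|\min\{a,b\}|$ for all $(a,b)\in R^2$.*

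(ii) *Under (A) or (B), all level sets of $\Psi_\alpha$ are bounded.* □

**Definition 2.2** *A locally Lipschitz function $g:H\to R$ is called a rule if*

(a) *$g(a,b)<0$ when $b<0$, $g(a,b)>0$ when $a>0$ and $b>0$, and $g(a,b)=0$ at all other points of $H$;*

(b) *the function $\theta$ in (4) is continuously differentiable on $H$.* □

By (a), the equilibria of (3) are precisely the solutions of the NCP. Since $g(0,b)\le0$, trajectories stay in $R^n_+$.

## 3. The Merit Function of a Rule and Its Properties

In this section, we show that a sign condition on $\theta$ ensures convergence, and we decide when (2) satisfies it.

For a rule $g$, put

$$\Theta(x)=\sum_{i=1}^n\theta(x_i,F_i(x)),\qquad x\ge0.$$

By Definition 2.2 (a), $\Theta$ is nonnegative and vanishes exactly at the solutions of the NCP. Since $\partial_b\theta=g$, along a trajectory of (3) we have

$$\frac{d}{dt}\Theta(x)=-\sum_{i=1}^n (g\,\partial_a\theta)(x_i,F_i(x))-g(x,F(x))^T\nabla F(x)\,g(x,F(x)). \tag{5}$$

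This suggests the condition

$$g(a,b)\,\partial_a\theta(a,b)\ge0\quad\text{for all }(a,b)\in H. \tag{P}$$

**Theorem 3.1** *Let $g$ be a rule satisfying (P), and let $F$ be monotone. Then $\Theta$ is nonincreasing along the trajectories of (3). Moreover, the following statements hold.*

(i) *If $F$ is strongly monotone, every bounded trajectory converges to the solution of the NCP.*

(ii) *If $\partial_a\theta(a,b)<0$ whenever $b<0$, every accumulation point of a bounded trajectory solves the NCP.*

**Proof.** Both terms on the right-hand side of (5) are nonpositive, which gives the first assertion. Let $\Omega$ be the set of accumulation points of a bounded trajectory. It is nonempty, compact and invariant, and $\Theta$ is constant on it. Hence both terms of (5) vanish on $\Omega$.

In case (i), the second term gives $g(x,F(x))=0$ on $\Omega$. So $\Omega$ consists of the unique solution.

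In case (ii), the first term gives $F\ge0$ on $\Omega$. Each component of a trajectory in $\Omega$ is then nonincreasing, so that trajectory converges to an equilibrium in $\Omega$. The constant value of $\Theta$ on $\Omega$ is therefore zero. □

For example, (P) holds whenever $g$ is nondecreasing in $a$. For $g=\min\{a,b\}$, the function $\Theta$ is the regularized gap function of [4]. The Fischer-Burmeister residual $g=a+b-r$ also satisfies the assumption of (ii).

We now turn to (2), with $\alpha,\beta\ge0$. On $H\setminus\{0\}$,

$$\partial_a\phi_\alpha=\alpha ab_+^2+\left(\frac ar-1\right)(r-a-b),\qquad 
\partial_b\phi_\alpha=\alpha a^2b_++\left(\frac br-1\right)(r-a-b). \tag{6}$$

Both functions vanish at the origin, are locally Lipschitz, and have the signs in Definition 2.2 (a). Integration of (2) gives

$$\theta_{\alpha,\beta}(a,b)=\phi_\alpha(a,b)+\beta\left(V(a,b)+\frac\alpha3ab_+^3\right), \tag{7}$$

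where

$$V(a,b)=\int_0^b\partial_a\phi_0(a,s)\,ds=a^2+2ab+\frac{b^2}2-\left(a+\frac b2\right)r-\frac32a^2\operatorname{arsinh}\frac ba .$$

Its derivative in $a$ is

$$\partial_aV(a,b)=2a+2b-r+\frac{a(b-a)}r-3a\operatorname{arsinh}\frac ba .$$

Both expressions extend continuously to $H$, so $g_{\alpha,\beta}$ is a rule. Since $V\ge0$, we also have

$$\theta_{\alpha,\beta}\ge\phi_\alpha\quad\text{on }H. \tag{8}$$

Define $A(\tau)=\partial_a\phi_0(1,\tau)$ and $B(\tau)=-\partial_aV(1,\tau)$, that is,

$$A(\tau)=2+\tau-\sqrt{1+\tau^2}-\frac{1+\tau}{\sqrt{1+\tau^2}},$$

$$B(\tau)=3\operatorname{arsinh}\tau-2-2\tau+\sqrt{1+\tau^2}+\frac{1-\tau}{\sqrt{1+\tau^2}} .$$

The critical weight is

$$\beta^*=\inf\left\{\frac{A(\tau)}{B(\tau)}\ \Big|\ \tau>0,\ B(\tau)>0\right\}. \tag{9}$$

**Lemma 3.1** *Let $\alpha,\beta\ge0$.*

(i) *$\partial_a\theta_{\alpha,\beta}(a,b)<0$ whenever $b<0$.*

(ii) *The rule $g_{\alpha,\beta}$ satisfies (P) if and only if $\beta\le\beta^*$.*

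(iii) *$2.78\le\beta^*<2.783$.*

**Proof.** Put $w=A-\beta B$. By (7), for $a>0$,

$$\partial_a\theta_{\alpha,\beta}(a,\tau a)=a\,w(\tau)+\alpha a^3\left(\tau_+^2+\frac\beta3\tau_+^3\right). \tag{10}$$

Differentiating (6), we obtain

$$\partial_b\partial_a\phi_0=1-\frac{a^3+b^3}{r^3},\qquad \partial_a^2\phi_0=2-\frac{3a}r+\frac{a^3-b^3}{r^3}.$$

We have $w(0)=0$ and $w'=\partial_b\partial_a\phi_0+\beta\,\partial_a^2\phi_0$ at $(1,\tau)$. The substitution $\tau=2z/(1-z^2)$, $|z|<1$, gives

$$\frac{dw}{dz}=\frac{4z^2P(z)}{(1-z^4)^2},\qquad P(z)=(1+2\beta)z^4+6\beta z^2-4(1+\beta)z+3. \tag{11}$$

(i) Since $P>0$ for $z\le0$, we have $w(\tau)<0$ for $\tau<0$. This settles the case $a>0$. For $a=0$ and $b<0$, the derivative equals $(2+3\beta)b$.

(ii) Since $A>0$ on $(0,\infty)$, we have $w\ge0$ there exactly when $\beta\le\beta^*$. In that case (P) follows from (10), (i) and continuity. Otherwise $w(\tau)<0$ for some $\tau>0$, and (10) is negative for small $a>0$.

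(iii) At $z=1/2$ we have $\tau=4/3$, $A=4/15$ and $B=3\ln3-16/5$. Hence $\beta^*\le4/(45\ln3-48)<2.783$.

Now let $\beta=2.78$. The polynomial $P$ is convex, with $P(0)>0$, $P(0.49)<0$ and $P(0.5)=0.02$. By (11), as $z$ runs through $(0,1)$, the function $w$ increases, decreases and increases again. Its local minimum is at a point of $(0.49,0.5)$. This minimum is at least

$$\frac4{15}-2.78\left(3\ln3-\frac{16}5\right)-0.01\cdot0.02\cdot\left(\frac{16}{15}\right)^2>(2.40-2.28)\cdot10^{-4}>0 .$$

Thus $w\ge0$ on $(0,\infty)$, and $\beta^*\ge2.78$. □

## 4. Periodic Orbits and the Characterization

In this section, we show that (P) is necessary, even if only linear problems are considered.

All functions of $t$ below are $2\pi$-periodic. We write $\langle f\rangle$ for the mean of $f$, and $\hat f_k=\langle f(t)e^{-\mathrm ikt}\rangle$. For real $f$ and $k\ge1$, its $k$th harmonic is $\Pi_kf=2\operatorname{Re}(\hat f_ke^{\mathrm ikt})$. A *polynomial* means a real trigonometric polynomial.

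The plan is as follows. A scalar equation $a'=-hg(a,p(t))$ with small $h$ has a periodic solution when the input $p$ is suitably balanced. To produce such inputs from the variables $a$ by a positive definite matrix, we need inputs and variables to be positively correlated in each harmonic separately. Lemma 4.1 uses the failure of (P) to obtain a positive total. Lemma 4.2 supplies inputs that redistribute this total among the harmonics.

**Lemma 4.1** *Suppose that the rule $g$ violates (P). Then there are $\bar a_1>0$, $\omega>0$, an integer $m\ge2$ and a continuous family $p^1_\eta$, $\eta\in[0,1]$, of even polynomials of degree at most $m$ such that*

$$\langle g(\bar a_1,p^1_0)\rangle>0>\langle g(\bar a_1,p^1_1)\rangle,\qquad 
\langle (g\,\partial_a\theta)(\bar a_1,p^1_\eta)\rangle\le-2\omega\quad\text{for all }\eta .$$

**Proof.** By continuity, (P) fails at a point $(\bar a_1,b_1)$ with $\bar a_1>0$ and $b_1\ne0$. Put $G=g(\bar a_1,\cdot)$ and $E=\partial_a\theta(\bar a_1,\cdot)$. Since $E(0)=0$, there is a $b_2$ with $b_1b_2<0$ and $|E(b_2)|<|E(b_1)|$.

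Let $\chi_\tau$ equal $b_1$ for $|t|<\pi\tau$ and $b_2$ on the rest of $[-\pi,\pi]$. The mean $\langle G(\chi_\tau)\rangle$ is affine in $\tau$ and changes sign at some $\tau_0\in(0,1)$. At that point,

$$\langle (GE)(\chi_{\tau_0})\rangle=\tau_0\,G(b_1)\bigl(E(b_1)-E(b_2)\bigr)<0 .$$

Hence, on a small closed interval around $\tau_0$, the mean $\langle (GE)(\chi_\tau)\rangle$ is negative, and $\langle G(\chi_\tau)\rangle$ has opposite signs at the two ends.

The Fejér means of $\chi_\tau$ are even, depend continuously on $\tau$, and take values between $b_1$ and $b_2$. They converge to $\chi_\tau$ in $L^1$, uniformly in $\tau$. Means of sufficiently high degree therefore satisfy the same strict inequalities. It remains to parametrize the interval by $\eta\in[0,1]$ in the appropriate orientation. □

**Lemma 4.2** *Let $g$ be a rule and $k\ge2$. Then there are $\bar a_k>0$ and a continuous family $p^k_{s,\eta}$, $(s,\eta)\in[-1,1]\times[0,1]$, of polynomials of degree at most $k$ with the following properties.*

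(i) *$\langle g(\bar a_k,p^k_{s,0})\rangle>0>\langle g(\bar a_k,p^k_{s,1})\rangle$ for all $s$.*

(ii) *If $s=\pm1$ and $\langle g(\bar a_k,p^k_{s,\eta})\rangle=0$, then $s\,\langle g(\bar a_k,p^k_{s,\eta})\,\Pi_k(p^k_{s,\eta})'\rangle>0$.*

**Proof.** Let $\Phi(t)=\sin^2(kt/2)/(k^2\sin^2(t/2))$. This polynomial has degree $k-1$. It has a unique, nondegenerate maximum $\Phi(0)=1$, and double zeros at $t_j=2\pi j/k$, $j=1,\dots,k-1$. Put

$$p(t)=C(1-\Phi(t))+\sin t-\frac{\sin kt}k+\delta(1-\cos kt),\qquad u=\Pi_kp=-\frac{\sin kt}k-\delta\cos kt .$$

Since $\sin t-k^{-1}\sin kt=O(t^3)$, we can fix $C$ so that $p(t)\ge t^2$ on $[-\pi,\pi]$ for all $\delta\ge0$. Note that $p(0)=p'(0)=0$ and $p'(t_j)=\cos t_j-1<0$.

With $\lambda=\delta k^2/p''(0)$, define

$$f=u'+1-\lambda p'=1-\cos kt+\delta k\sin kt-\lambda p'.$$

Then $f(0)=f'(0)=0$. As $\delta\downarrow0$, the function $f$ differs from $1-\cos kt$ by $O(\delta)$ in the $C^2$ norm. For small $\delta$, we therefore have $f''\ge k^2/2$ on fixed neighborhoods of $0,t_1,\dots,t_{k-1}$, and $f>0$ outside them. Moreover, $f(t_j)=\lambda(1-\cos t_j)$ is bounded below by a positive multiple of $\delta$, while $f'(t_j)=O(\delta)$. So $f$ is also positive on the neighborhood of each $t_j$. Fix such a $\delta>0$. Then $f''(0)>0$ and $f>0$ on $[-\pi,\pi]\setminus\{0\}$.

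For small $c>0$, the function $p-c$ has exactly two zeros $t_-<0<t_+$ in $[-\pi,\pi]$, and is negative only between them. Choose constants $\lambda_c$ and $\kappa_c$ such that

$$f_c=f-\lambda_cp'-\kappa_c$$

vanishes at $t_\pm$. By Cauchy's mean value theorem, $\lambda_c\to f'(0)/p''(0)=0$ as $c\downarrow0$, and then $\kappa_c\to0$. Hence there is a $c_0>0$ such that, for $0<c\le c_0$, the function $f_c$ is strictly convex on a fixed neighborhood of $0$ containing $t_\pm$ and positive outside it. Thus $f_c$ has the same sign as $p-c$ everywhere.

Let $a>0$ and $c\in[0,c_0]$ satisfy $\langle g(a,p-c)\rangle=0$. Then $c>0$. Also $\langle g(a,p-c)p'\rangle=0$, because the integrand is the derivative of $\theta(a,p-c)$. Since $f_c-u'$ is a linear combination of $1$ and $p'$, Definition 2.2 (a) yields

$$\langle g(a,p-c)\,u'\rangle=\langle g(a,p-c)\,f_c\rangle>0. \tag{12}$$

Now define

$$p^k_{s,\eta}(t)=\frac{1+s}2\,p(t)+\frac{1-s}2\,p(-t)-\eta c_0 .$$

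The polynomial $p^k_{s,0}$ is nonnegative and not identically zero, so the first inequality in (i) holds for any $\bar a_k>0$. Since $p^k_{s,1}(0)<0$, we have $\langle g(0,p^k_{s,1})\rangle<0$. By continuity and compactness, the second inequality in (i) holds for all $s$ if $\bar a_k>0$ is small. Property (ii) is (12) when $s=1$, and follows by reversing $t$ when $s=-1$. □

**Theorem 4.1** *Suppose that the rule $g$ violates (P). Then there are a dimension $n$, a positive definite matrix $M$ and a vector $q$ such that (3), with $F(x)=Mx+q$, has a nonconstant periodic trajectory in the open positive orthant.*

**Proof.** We divide the proof into five parts.

*1. Constants.* Take $m$ and $\omega$ from Lemma 4.1, and apply Lemma 4.2 for $k=2,\dots,m$. For $\eta\in[0,1]^m$ and $s=(s_2,\dots,s_m)\in[-1,1]^{m-1}$, write $p^1=p^1_{\eta_1}$ and $p^j=p^j_{s_j,\eta_j}$ for $j\ge2$. Let $Q\subset\{a>0\}$ be a compact rectangle whose interior contains all the points $(\bar a_j,p^j(t))$, and let $\Gamma=\max_Q|g|$.

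We shall choose three large integers $\Lambda$, $N_1$ and $J$, in this order. Put

$$h=\frac1{N_1},\qquad N_j=\Lambda^{m+1-j}\quad(j=2,\dots,m),\qquad \delta=\frac{h\omega}{4m^3},\qquad t_l=\frac{2\pi l}J .$$

Let $\mathcal K$ be the set of triples $(\eta,s,a)$, where $\eta$ and $s$ are as above, and $a=(a^1,\dots,a^m)$ consists of periodic functions with $a^j(0)=\bar a_j$ and Lipschitz constant at most $2\Gamma h$. This set is convex and compact in the uniform norm.

*2. A fixed point.* For a point of $\mathcal K$ and $k=1,\dots,m$, define

$$z_k=\sum_{j=1}^mN_j\,\overline{\hat p^{\,j}_k}\,\hat a^j_k,\qquad \zeta_k=\max\{\operatorname{Re}z_k,\delta\}+\mathrm i\operatorname{Im}z_k,$$

$$Z_k(t)=\sum_{j=1}^mN_j\,\overline{\hat p^{\,j}_k}\ \frac1J\sum_{l=0}^{J-1}a^j(t+t_l)\,e^{-\mathrm ik(t+t_l)},$$

$$\varepsilon^j(t)=\frac{a^j(t)}J+2\operatorname{Re}\sum_{k=1}^m\frac{Z_k(t)-z_k}{\zeta_k}\,\hat p^{\,j}_ke^{\mathrm ikt}. \tag{13}$$

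The inner average in $Z_k$ is a Riemann sum for $\hat a^j_k$, with error $O(1/J)$ uniformly on $\mathcal K$. Also $|\zeta_k|\ge\delta$. Once $\Lambda$ and $N_1$ are given, we can therefore choose $J$ so that

$$|\varepsilon^j(t)|\le h^2\quad\text{for all } j,\ t \text{ and all points of }\mathcal K. \tag{14}$$

Next put

$$v^j=g(a^j,p^j+\varepsilon^j),\qquad S^j_k=-\langle v^j\,\Pi_k(p^j)'\rangle,\qquad \Sigma_k=\sum_{j=1}^mN_jS^j_k .$$

For small $h$, the arguments of $g$ lie in $Q$, and

$$v^j=g(\bar a_j,p^j)+O(h). \tag{15}$$

Here and below, the terms $O(\cdot)$ and $o(\cdot)$ are uniform on $\mathcal K$. By (14), they do not depend on $\Lambda$ or $J$.

Consider the map of $\mathcal K$ given by

$$\eta_j\mapsto\bigl[\eta_j+\langle v^j\rangle\bigr]_{[0,1]},\qquad s_k\mapsto\Bigl[s_k+\Sigma_k-\frac\omega{2m}\Bigr]_{[-1,1]},$$

$$a^j\mapsto\bar a_j-h\int_0^t\bigl(v^j(\tau)-\langle v^j\rangle\bigr)\,d\tau,$$

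where the brackets denote projection onto the indicated interval. It maps $\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point, at which all quantities are evaluated from now on.

*3. The scalar equations.* For small $h$, (15) and Lemmas 4.1 and 4.2 (i) show that $\langle v^j\rangle>0$ if $\eta_j=0$, and $\langle v^j\rangle<0$ if $\eta_j=1$. Neither case is possible at a fixed point. Hence $\langle v^j\rangle=0$, and

$$(a^j)'=-h\,g(a^j,p^j+\varepsilon^j),\qquad j=1,\dots,m. \tag{16}$$

Since $2\operatorname{Re}\bigl(\overline{\hat p^{\,j}_k}\hat a^j_k\bigr)=k^{-2}\langle (a^j)'\,\Pi_k(p^j)'\rangle$, it follows that

$$2\operatorname{Re}z_k=h\,k^{-2}\,\Sigma_k. \tag{17}$$

*4. Positivity of each harmonic.* The derivative of $\theta(a^j,p^j)$ has mean zero. Together with (14)–(16) and the uniform continuity of $\partial_a\theta$ on $Q$, this gives

$$\begin{aligned}
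\sum_{k=1}^mS^j_k&=-\langle g(a^j,p^j)(p^j)'\rangle+O(h^2)\\
&=\langle\partial_a\theta(a^j,p^j)(a^j)'\rangle+O(h^2)\\
&=-h\,\langle (g\,\partial_a\theta)(\bar a_j,p^j)\rangle+o(h).
\end{aligned}$$

For small $h$, this is at least $\omega h$ when $j=1$, by Lemma 4.1. It is $O(h)$ when $j\ge2$. Recall that $N_1h=1$ and that $N_2,\dots,N_m$ do not depend on $h$. For given $\Lambda$ and sufficiently small $h$, we therefore have

$$\sum_{k=1}^m\Sigma_k\ge\frac\omega2 . \tag{18}$$

We now consider a single harmonic $k\ge2$. There are constants $K,c_1>0$, independent of $\Lambda$, $h$ and $J$, with the following properties for small $h$.

- $N_1|S^1_k|\le K$. Indeed, $g(\bar a_1,p^1)$ is even and $\Pi_k(p^1)'$ is odd, so $S^1_k=O(h)$ by (15).
- $S^j_k=0$ for $2\le j<k$, since $p^j$ has degree at most $j$. Also $|S^j_k|\le K$ for all $j$.
- If $s_k=\pm1$, then $-s_kS^k_k\ge c_1$. Indeed, $\langle g(\bar a_k,p^k)\rangle=O(h)$ by (15) and part 3, so this follows from Lemma 4.2 (ii), the compactness of $[0,1]$, and (15).

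Choose $\Lambda$ with $mK/\Lambda\le c_1/2$ and $c_1\Lambda/2>\omega$. If $s_k=\pm1$, then

$$-s_k\Sigma_k\ge c_1N_k-K\sum_{j>k}N_j-K\ge N_k\Bigl(c_1-\frac{mK}\Lambda\Bigr)>\omega .$$

The map would then move $s_k$ away from that endpoint, which is impossible at a fixed point. Hence $|s_k|<1$ and $\Sigma_k=\omega/(2m)$ for $k=2,\dots,m$. By (18), we also have $\Sigma_1\ge\omega/(2m)$. It now follows from (17) that

$$\operatorname{Re}z_k\ge\delta>0\quad\text{and}\quad\zeta_k=z_k,\qquad k=1,\dots,m. \tag{19}$$

*5. The LCP.* Index the coordinates by the triples $(j,l,\nu)$ with $1\le j\le m$, $0\le l<J$ and $1\le\nu\le N_j$. Define

$$x_{jl\nu}(t)=a^j(t+t_l),\qquad q_{jl\nu}=\langle p^j\rangle,\qquad (\xi_k)_{jl\nu}=\hat p^{\,j}_ke^{\mathrm ikt_l},$$

$$M=\frac1JI+\frac2J\operatorname{Re}\sum_{k=1}^m\frac{\xi_k\xi_k^*}{z_k},$$

where $*$ denotes the conjugate transpose. For real $y\ne0$, (19) gives

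$$y^TMy=\frac{\|y\|^2}J+\frac2J\sum_{k=1}^m|\xi_k^*y|^2\operatorname{Re}\frac1{z_k}>0 .$$

We have $\xi_k^*x(t)=Je^{\mathrm ikt}Z_k(t)$ and $Z_k(t+t_l)=Z_k(t)$. By (13) and (19),

$$\begin{aligned}
(Mx(t)+q)_{jl\nu}&=\langle p^j\rangle+\frac{a^j(t+t_l)}J+2\operatorname{Re}\sum_{k=1}^m\frac{Z_k(t)}{z_k}\,\hat p^{\,j}_ke^{\mathrm ik(t+t_l)}\\
&=(p^j+\varepsilon^j)(t+t_l).
\end{aligned}$$

Thus (16) says that $t\mapsto x(t/h)$ solves (3). This trajectory is periodic and positive. It is nonconstant because $z_1\ne0$. □

We can now state the main result.

**Theorem 4.2** *For a rule $g$, the following statements are equivalent.*

(a) *Condition (P) holds.*

(b) *For every $n$ and every strongly monotone $F$, each bounded trajectory of (3) converges to the solution of the NCP.*

(c) *For every $n$ and every LCP with a positive definite matrix, (3) has no nonconstant periodic trajectory.*

(d) *For every $n$ and every LCP with a positive definite matrix, there is a differentiable function $U$ on the open positive orthant such that $\nabla U(x)^Tg(x,F(x))>0$ at each of its points that does not solve the LCP.*

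**Proof.** Theorem 3.1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. By (5), (a) implies (d) with $U=\Theta$.

A nonconstant periodic trajectory contains no equilibrium, and the derivative of $U$ along it vanishes somewhere by Rolle's theorem. Theorem 4.1 thus shows that (c) and (d) both fail when (a) fails. □

The function $U$ in (d) need not be separable, and it may depend on the problem and on its solution. So if $\Theta$ does not always serve as a merit function for the direction, no other construction does.

**Theorem 4.3** *Let $g=g_{\alpha,\beta}$ with $\alpha,\beta\ge0$, and let $\beta^*$ be given by (9).*

(i) *If $\beta\le\beta^*$ and (A) or (B) holds, every trajectory of (3) is bounded and all its accumulation points solve the NCP. Under (B), it converges to the solution.*

(ii) *If $\beta>\beta^*$, there is an LCP with a positive definite matrix for which (3) has a nonconstant periodic trajectory. For this LCP, no differentiable function has $-g(x,F(x))$ as a descent direction at every positive non-solution $x$.*

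**Proof.** By (8) and Lemma 2.1 (ii), the level sets of $\Theta$ are bounded under (A) or (B). Statement (i) follows from Theorem 3.1 and Lemma 3.1. Statement (ii) follows from Lemma 3.1 (ii), Theorem 4.1 and Rolle's theorem. □

## 5. A Descent Method with a Fixed Direction

In this section, we fix $\beta\in(0,\beta^*)$ and write $g=g_{\alpha,\beta}$ and $\theta=\theta_{\alpha,\beta}$. By (7), evaluating $\Theta$ requires one value of $F$ and no derivatives.

**Algorithm 5.1**

**Step 1.** *Select $x^0\ge0$ and $\gamma,\sigma\in(0,1)$. Put $k:=0$.*

**Step 2.** *Terminate if $\Theta(x^k)=0$.*

**Step 3.** *Put $d^k:=-g(x^k,F(x^k))$. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that*

$$x^k+td^k\ge0\quad\text{and}\quad\Theta(x^k+td^k)\le(1-\sigma t^2)\,\Theta(x^k). \tag{20}$$

**Step 4.** *Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 2.*

**Lemma 5.1** *Let $\rho=|\min\{a,b\}|$. On each bounded subset of $H$, there are constants $c,C>0$ such that*

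$$c\rho\le|g|\le C\rho,\qquad c\rho^2\le\theta\le C\rho|b|,\qquad \operatorname{sgn}(b)\,\partial_a\theta\ge c\,\frac{|b|^3}{r^2},$$

*where the last quotient is read as $0$ at the origin.*

**Proof.** The function $g$ is locally Lipschitz and vanishes at a point within distance $\rho$ of $(a,b)$. This gives $|g|\le C\rho$, and integration gives $\theta\le C\rho|b|$. All terms in (6) have the same sign, so Lemma 2.1 (i) yields

$$|g|\ge\min\{1,\beta\}\Bigl(2-\frac{a+b}r\Bigr)|r-a-b|\ge\min\{1,\beta\}(2-\sqrt2)^2\rho .$$

The lower bound for $\theta$ follows from (8) and Lemma 2.1 (i).

For the last inequality, (10) allows us to take $\alpha=0$, and homogeneity allows us to take $r=1$. Since $\theta_{0,\beta}$ is a convex combination of $\phi_0$ and $\theta_{0,\beta^*}$, Lemma 3.1 gives

$$\operatorname{sgn}(b)\,\partial_a\theta\ge\Bigl(1-\frac\beta{\beta^*}\Bigr)|\partial_a\phi_0|\ge\Bigl(1-\frac\beta{\beta^*}\Bigr)\frac{2-\sqrt2}2\,b^2\rho .$$

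This proves the inequality near $(1,0)$, where $\rho=|b|$. On the rest of the unit half-circle, the left-hand side is continuous and positive, its value at $(0,1)$ being $\beta$. Compactness completes the proof. □

**Theorem 5.1** *Let $0<\beta<\beta^*$, and suppose that (A) or (B) holds. Then Algorithm 5.1 is well-defined. If it does not terminate at a solution, the following statements hold.*

(i) *The sequence $\{x^k\}$ is bounded, $\Theta(x^k)=O(k^{-1/2})$, and every accumulation point solves the NCP.*

(ii) *Under (B), $\{\Theta(x^k)\}$ converges Q-linearly to zero and $\{x^k\}$ converges R-linearly to the solution.*

**Proof.** The set $\mathcal L=\{x\ge0\mid\Theta(x)\le\Theta(x^0)\}$ is compact by (8) and Lemma 2.1 (ii). Let $x\in\mathcal L$, $d=-g(x,F(x))$ and $x^+=x+td$. The positive constants below do not depend on $x$ or $t$.

Since $g(a,b)\le Ca$ on bounded sets, there is a $\bar t\in(0,1]$ such that $x^+\ge0$ for $0<t\le\bar t$. For such $t$, consider one coordinate, with old values $(a,b)=(x_i,F_i(x))$ and new values $(a^+,b^+)$. We have

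$$\theta(a^+,b^+)-\theta(a,b)=\bigl[\theta(a^+,b)-\theta(a,b)\bigr]+\int_b^{b^+}g(a^+,s)\,ds. \tag{21}$$

Here $a^+-a=-tg(a,b)$, and all points between $a$ and $a^+$ are bounded by a constant multiple of $r$. By Lemma 5.1, the bracket is at most $-c_1t\rho|b|^3/r^2$.

By the local Lipschitz continuity of $g$ and $F$, the integral is at most $g(a,b)(b^+-b)+C_1t^2\|d\|^2$. Monotonicity, with $\mu$ as in Definition 2.1, gives

$$g(x,F(x))^T(F(x^+)-F(x))=-\frac1t(x^+-x)^T(F(x^+)-F(x))\le-\mu t\|d\|^2 .$$

Lemma 5.1 also gives $\|d\|^2\le C_2\Theta(x)$. Summing (21) over the coordinates, we obtain

$$\Theta(x^+)-\Theta(x)\le-t\left(c_1\sum_{i=1}^n\frac{\rho_i|b_i|^3}{r_i^2}+\mu\|d\|^2\right)+C_3t^2\,\Theta(x). \tag{22}$$

(i) The numbers $r_i$ are bounded and $|b_i|\ge\rho_i$. Hence $\rho_i|b_i|^3/r_i^2$ is at least a positive multiple of $\rho_i^2b_i^2$, and so of $\theta(a_i,b_i)^2$. The parenthesis in (22) is thus at least $c_2\Theta(x)^2$. Consequently, (20) holds whenever

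$$t\le\min\left\{\bar t,\ \frac{c_2\Theta(x^k)}{C_3+\sigma}\right\}.$$

The algorithm is therefore well-defined, its iterates stay in $\mathcal L$, and $t_k\ge c_3\Theta(x^k)$. By (20),

$$\Theta(x^{k+1})^{-2}\ge\Theta(x^k)^{-2}+2\sigma c_3^2,$$

which proves (i).

(ii) If $|b|\ge a$, then $r^2\le2b^2$. If $|b|<a$, then $\rho=|b|$. In both cases,

$$\frac{\rho|b|^3}{r^2}+\rho^2\ge\frac{\rho|b|}2 .$$

Since $\mu>0$, Lemma 5.1 shows that the parenthesis in (22) is at least $c_4\Theta(x)$. Hence $t_k\ge c_5>0$ for all $k$, and $\Theta(x^{k+1})\le(1-\sigma c_5^2)\Theta(x^k)$. Finally, $\|x^{k+1}-x^k\|^2\le C_2\Theta(x^k)$, so $\{x^k\}$ converges R-linearly. Its limit is the solution by (i). □

Unlike [12, Theorem 5.1], this theorem imposes no relation between $\beta$ and $\gamma$. Its proof also uses no Lipschitz property of $\nabla F$.

## 6. Concluding Remarks

We have shown that a rule makes all bounded trajectories of (3) converge on all strongly monotone NCPs exactly when its integral satisfies (P), and that positive definite LCPs already detect every failure. For the direction of [12], this gives the sharp bound $\beta^*$ on the weight. For $0<\beta<\beta^*$, the simultaneous adjustment of direction and stepsize can be replaced by a change of merit function.

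The negative results concern the differential equation and the existence of a merit function. They do not exclude convergence under specially designed long steps, and we have not shown that the periodic orbits attract nearby trajectories. The dimension in Theorem 4.1 depends on the rule and may be very large. It remains open how the critical weight behaves in a fixed dimension. Another open question is whether the characterization extends to rules acting on blocks of variables, where the integral (4) may depend on the path.
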